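# The Price of a Sliding Window in Secure Safety Filter Design under Sensor Spoofing Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Secure safety filters protect a plant against a fixed set of $s$ spoofed sensors by enforcing safety for all states that are plausible for the last $l+1$ samples. This paper determines how much can be lost by discarding older data. We measure the loss in terms of the largest process disturbance under which the plant, started from a known state, can be kept safe at the sampling instants. Suppose that the sensors are linear, the input and safe sets are compact and convex, the safe set has diameter $D$, and the dynamics are within $\nu$ of a linear map on these sets. We construct a sliding-window controller that loses at most $2\nu+(1+o(1))D/l$, with no observability assumption. We then show that neither constant can be lowered, even for four-state plants with bounded inputs that are $2s$-sparse $\delta$-bounded observable. Nonlinear dynamics, nonlinear sensors, or a nonconvex safe set can each make windows of every length lose all but an arbitrarily small fraction of the disturbance tolerance. The same bounds hold for unrestricted controllers facing an attacker who corrupts at most $s$ sensors per window.

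## I. Introduction

Control barrier functions are a standard tool for keeping cyber-physical systems safe [1]. They rely on state information, which an adversary can falsify by spoofing sensors. In the usual model, the adversary selects at most $s$ sensors once and then assigns arbitrary values to them.

For linear systems, the state can be reconstructed under such attacks exactly when the system stays observable after any $2s$ sensors are removed [2], [3]. With bounded noise, a finite block of data gives a bounded estimation error [4]. Tan, Ong, Tabuada, and Ames showed that safety can be enforced without a unique estimate, by imposing a barrier condition on all plausible states [5], [6]. In [7], they extend this *secure safety filter* to nonlinear systems with process disturbances, and obtain safety whenever the filter remains feasible.

The filter in [7] computes its plausible states from the last $l+1$ samples. For undisturbed linear systems, [6, Remark 1] likewise recommends a window, with $l$ at least the state dimension. Nothing is lost if the window determines the state. Under disturbances, however, a window forgets which sensors have been caught lying, and the attacker can reuse them. This raises the question of how close a longer window, a better estimator, or a better barrier function can bring the filter to the best possible controller.

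Related studies address other questions. Observability conditions for runtime assurance under attack are given in [8]. Finite-window policies for partially observed Markov decision processes are near-optimal under filter stability [9], but the identity of the attacked sensors is a hidden variable that never mixes. We are not aware of a previous upper or lower bound on the loss that a window causes in safe control under sensor attacks.

In this work, we compare disturbance tolerances for a known initial state and safety at the sampling instants. We prove three results.

1. For linear sensors, compact convex constraints, and dynamics within $\nu$ of a linear map, the loss is at most $2\nu+4D/l$, and at most $2\nu+(1+o(1))D/l$ as $l\to\infty$ (Theorem 1).
2. The factor $2$ is optimal, and so is the asymptotic coefficient $1$ of $D/l$, already for $\nu=0$. Nonlinear dynamics can destroy almost all of the tolerance, whatever the window length (Theorem 2 and Corollary 1).
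3. With linear dynamics, nonlinear sensors or a nonconvex safe set can do the same (Theorem 3).

The lower bounds use box input constraints. They hold under $2s$-sparse $\delta$-bounded observability, the strongest redundancy condition that [7] considers for disturbed systems.

The upper bound averages staggered copies of a finite-horizon controller. This idea comes from averaging fixed horizon control in online optimization [10]. We also use the familiar subtraction of known input effects from the outputs [11], and the backward recursion for invariant sets [12], [13]. The additional ingredient is a way to start each copy on a running plant whose state and attacked sensors are unknown.

**Notation:** We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and write $\mathbb B_\delta$ for the closed ball of radius $\delta$ about the origin. Sums of sets are Minkowski sums. The $i$th entry of a signal value $e_k$ is $e_k^i$. We write $U_{j:k}=(u_j,\dots,u_k)$, $Y_{j:k}=(y_j,\dots,y_k)$, and $t_+=\max\{t,0\}$.

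## II. Problem Formulation

### A. Disturbed systems under sensor attacks

We use the disturbed model of [7, Section IV]:
$$
x_{k+1}=F(x_k,u_k)+w_k,\qquad y_k=c(x_k)+e_k. \tag{1}
$$
Here $x_k\in\mathbb R^n$, the vector $y_k\in\mathbb R^p$ collects $p$ scalar measurements, and $e_k$ is the attack. The input lies in a nonempty compact set $\mathcal U$. The safe set $\mathcal C$ is compact, has diameter $D>0$, and contains the initial state $x_0=0$.

A *controller* is any sequence of maps $(U_{0:k-1},Y_{0:k})\mapsto u_k\in\mathcal U$. A closed-loop run has *level* $\omega$ if $\|w_k\|\le\omega$ for all $k$. It is *safe* if $x_k\in\mathcal C$ for all $k$.

**Definition 1** (Attack models). An attack is *fixed* if all the vectors $e_k$ vanish outside one set of $s$ sensors. For $l\ge1$, it is *$l$-mobile* if every $l+1$ consecutive vectors $e_k$ vanish outside some set of $s$ sensors.

Fixed attacks are those of [7, Assumption 1]. Mobile attacks include them, and resemble the mobile adversaries of [14].

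Following [7], we call (1) *$2s$-sparse $\delta$-bounded observable* of order $l$ if the inputs and $l+1$ uncorrupted samples from any $p-2s$ sensors confine the first state of the window to a ball of radius $\delta$.

### B. Window certificates and disturbance tolerance

**Definition 2** (Plausible trajectory). The *window* at time $k$ consists of the times $(k-l)_+,\dots,k$. A sequence $(z_j)$ on the window is *plausible* at level $\omega$ if

1. $\|z_{j+1}-F(z_j,u_j)\|\le\omega$ at every step;
2. the residuals $y_j-c(z_j)$ all vanish outside one set of $s$ sensors;
3. $z_0=0$ in case $k\le l$.

**Definition 3** (Window certificate). A controller is *$l$-certified* at level $\omega$ if there is a set $\mathcal S\subseteq\mathcal C$, containing $0$, with the following property. At every time $k$ of every level-$\omega$ run with a fixed attack,
$$
F(z_k,u_k)+\mathbb B_\omega\subseteq\mathcal S \tag{2}
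$$
for every plausible trajectory $(z_j)$ that lies in $\mathcal S$.

The true trajectory is plausible, so a certified controller is safe by induction. The controller may use the entire history to choose its input. Only the trajectories that it must protect are determined by the window.

**Remark 1.** Condition (2) is the mechanism behind the safety guarantees of [7], with $\mathcal S=\{h\ge0\}$ for a barrier function $h$. The filter there covers the plausible states by balls and imposes the barrier inequality at the centers, with a Lipschitz margin. If it is feasible and the centers satisfy $h\ge0$, as used in the proof of [7, Theorem 2], then (2) follows. A lower bound for certified controllers therefore applies to this design for all observability maps, barrier functions, and nominal controllers.

**Definition 4** (Tolerances). Each number below is the supremum of the levels $\omega\ge0$ at which some controller has the stated property, with $\sup\emptyset=0$.

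- $\omega_\infty$: it is safe under all fixed attacks.
- $\omega_l^{\rm win}$: it is $l$-certified.
- $\omega_l^{\rm mob}$: it is safe under all $l$-mobile attacks.
- $\omega_l^{\rm fin}$: it keeps $x_0,\dots,x_{l+1}$ in $\mathcal C$ under all fixed attacks.

We write $\omega_l$ in statements that hold for both $\omega_l^{\rm win}$ and $\omega_l^{\rm mob}$. The definitions give
$$
\omega_l\le\omega_\infty\le\omega_l^{\rm fin}.
$$
Our problem is to bound the loss $\omega_\infty-\omega_l$.

## III. Upper Bound

This section uses the following assumption.

**Assumption 1** (Structure). The sets $\mathcal C$ and $\mathcal U$ are convex, $c(x)=Cx$, and there are matrices $A,B$ such that $\|F(x,u)-Ax-Bu\|\le\nu$ on $\mathcal C\times\mathcal U$.

Until Theorem 1, we take $F(x,u)=Ax+Bu$. Let $K$ be a controller that keeps $x_0,\dots,x_{l+1}$ in $\mathcal C$ at level $\bar w$ under all fixed attacks. Let $q,m\ge1$ be integers with $q+m=l+1$, and let $\omega>0$ satisfy
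$$
\frac{\omega}{1-\exp(-q\omega/D)}+\frac Dm\le\bar w. \tag{3}
$$
We will turn $K$ into a sliding-window controller that is safe forever at level $\omega$. We first extract a state feedback from $K$.

**Lemma 1.** *There are a set $\mathcal V\subseteq\mathcal C$ containing $0$ and a map $\mu:\mathbb R^n\to\mathcal U$ such that*
$$
Ax+B\mu(x)+\mathbb B_{\bar w-D/m}\subseteq\mathcal V\qquad\text{for all }x\in\mathcal V .
$$

*Proof.* Let $\mathcal V_0=\mathcal C$ and
$$
\mathcal V_{t+1}=\{x\in\mathcal C:\ Ax+Bu+\mathbb B_{\bar w}\subseteq\mathcal V_t\text{ for some }u\in\mathcal U\}.
$$
These sets are compact, convex, and decreasing in $t$. By backward induction on $j\le m$, every state reached at time $j$ by an attack-free level-$\bar w$ run of $K$ lies in $\mathcal V_{m-j}$. Hence $0\in\mathcal V_m$.

Put $\mathcal V=\frac1m(\mathcal V_1+\dots+\mathcal V_m)$. Write $x\in\mathcal V$ as an average of one point from each $\mathcal V_t$, and let $\mu(x)$ be the average of the corresponding inputs. Define $\mu$ arbitrarily outside $\mathcal V$. Since $\mathcal V_0\subseteq\mathcal V_m+\mathbb B_D$,
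$$
Ax+B\mu(x)+\mathbb B_{\bar w}\subseteq\tfrac1m(\mathcal V_0+\dots+\mathcal V_{m-1})\subseteq\mathcal V+\mathbb B_{D/m}.
$$
Support functions add under Minkowski sums, and $\mathcal V$ is compact and convex. We may therefore cancel $\mathbb B_{D/m}$ from both sides. ∎

The controller starts a new copy of $K$ at every step. Each copy sees the measurements gradually faded in over $q$ steps, and then contributes to the input for $m$ steps. Define
$$
\theta=\frac{D}{m\bar w}\in(0,1),\qquad \Psi=\frac1{1-\theta},\qquad \rho=\exp(-\omega/D),
$$
and the gains
$$
\psi_t=\Psi\,\frac{1-\rho^{\min\{t,q\}}}{1-\rho^q},\qquad t\ge0 .
$$
Thus $\psi_0=0$, and $\psi_t=\Psi$ for $t\ge q$. From $(1-\rho)D\le\omega$ and (3),
$$
\psi_t\,\omega+(\psi_{t+1}-\psi_t)D\le\frac{\Psi\omega}{1-\rho^q}\le\bar w\qquad\text{for all }t\ge0. \tag{4}
$$

The copies are indexed by $\tau\in\mathbb Z$, and copy $\tau$ starts at time $\tau_+$. Its gain at time $j$ is $\psi_j^\tau=\psi_{j-\tau}$ if $\tau\ge1$, and $\psi_j^\tau=\Psi$ if $\tau\le0$. At time $j$, it receives the measurement
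$$
\psi_j^\tau y_j+C\eta_j^\tau
$$
and returns an input $v_j^\tau\in\mathcal U$, treating its own earlier outputs as the past inputs. The offsets are
$$
\eta^\tau_{\tau_+}=0,\qquad \eta^\tau_{j+1}=A\eta^\tau_j+B(v^\tau_j-\psi^\tau_ju_j). \tag{5}
$$
At time $k$, the $m$ copies in $I_k=\{k-l,\dots,k-q\}$ all have gain $\Psi$. The applied input is
$$
u_k=\frac{1-\theta}{m}\sum_{\tau\in I_k}v_k^\tau+\theta\,\mu(\chi_k),\qquad
\chi_k=-\frac{1-\theta}{m\theta}\sum_{\tau\in I_k}\eta_k^\tau . \tag{6}
$$
It lies in $\mathcal U$ by convexity. For $k>l$, it is a time-invariant function of $(U_{k-l:k-1},Y_{k-l:k})$.

**Proposition 1.** *Under (3), the controller (6) satisfies (2) with $\mathcal S=\mathcal C$ at every time of every level-$\omega$ run with an $l$-mobile attack. In particular, all these runs are safe.*

*Proof.* We proceed in three steps.

*Step 1: each copy controls a virtual plant.* Fix $k$ and a plausible trajectory $(z_j)$ in $\mathcal C$, with disturbances $d_j=z_{j+1}-Az_j-Bu_j$. Extend it by $z_{k+1}=Az_k+Bu_k+d_k$, where $\|d_k\|\le\omega$ is arbitrary. For $k-l\le\tau\le k$ and $\tau_+\le j\le k+1$, set
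$$
\xi_j^\tau=\psi_j^\tau z_j+\eta_j^\tau .
$$
Then $\xi^\tau_{\tau_+}=0$. Indeed, if $\tau\ge1$ the initial gain is zero, and if $\tau\le0$ then $k\le l$ and $z_0=0$. By (5),
$$
\xi_{j+1}^\tau=A\xi_j^\tau+Bv_j^\tau+\big[\psi_j^\tau d_j+(\psi_{j+1}^\tau-\psi_j^\tau)z_{j+1}\big]. \tag{7}
$$
By (4), the bracket has norm at most $\bar w$ whenever $z_{j+1}\in\mathcal C$ or the gain does not change in that step.

The measurement received by copy $\tau$ equals
$$
C\xi_j^\tau+\psi_j^\tau(y_j-Cz_j).
$$
Up to time $k$, its second term vanishes outside one set of $s$ sensors. Hence $\xi^\tau$ is a run of $K$ from the origin, with at most $l+1$ steps and a fixed attack. The guarantee of $K$ yields
$$
\xi^\tau_{k+1}\in\mathcal C\qquad\text{if }\tau\in I_k\text{ or }z_{k+1}\in\mathcal C. \tag{8}
$$

*Step 2: condition (2) holds if $\chi_k\in\mathcal V$.* Since $(1-\theta)\Psi=1$, the definition of $\chi_k$ gives
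$$
z_k=\frac{1-\theta}{m}\sum_{\tau\in I_k}\xi_k^\tau+\theta\chi_k. \tag{9}
$$
For $\tau\in I_k$ and $j=k$, the bracket in (7) is $\Psi d_k$. Combining this with (6) and (9),
$$
z_{k+1}=\frac{1-\theta}{m}\sum_{\tau\in I_k}\xi_{k+1}^\tau+\theta\big(A\chi_k+B\mu(\chi_k)\big). \tag{10}
$$
If $\chi_k\in\mathcal V$, then (8) and Lemma 1 show that this is a convex combination of points of $\mathcal C$. Thus $z_{k+1}\in\mathcal C$.

*Step 3: induction.* We show that $x_0,\dots,x_k\in\mathcal C$ and $\chi_k\in\mathcal V$ for all $k$. This holds at $k=0$ because $x_0=\chi_0=0$. Suppose that it holds at $k$. Since the attack is $l$-mobile, the true trajectory is plausible, and we may take $z=x$ above. Step 2 gives $x_{k+1}\in\mathcal C$.

The set $I_{k+1}$ is obtained from $I_k$ by replacing $k-l$ with $k+1-q$. Comparing (10) with the identity (9) at time $k+1$, we find
$$
\chi_{k+1}=A\chi_k+B\mu(\chi_k)+\frac{1-\theta}{m\theta}\big(\xi_{k+1}^{k-l}-\xi_{k+1}^{k+1-q}\big).
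$$
Both virtual states lie in $\mathcal C$ by (8). The last term therefore has norm at most
$$
\frac{(1-\theta)D}{m\theta}=\bar w-\frac Dm .
$$
Lemma 1 gives $\chi_{k+1}\in\mathcal V$, which completes the induction. Step 2 now applies at every time. ∎

**Theorem 1.** *Suppose that Assumption 1 holds. For every $l\ge1$,*
$$
\omega_\infty-\omega_l\ \le\ \omega_l^{\rm fin}-\omega_l\ \le\ 2\nu+\frac{4D}{l}. \tag{11}
$$
*Moreover, for a fixed plant and $l\to\infty$,*
$$
\omega_\infty-\omega_l\ \le\ 2\nu+\frac Dl+O\!\left(\frac{\log l}{l^2}\right). \tag{12}
$$

*Proof.* From a state in $\mathcal C$, a step of the linear model is a step of (1) with the disturbance changed by at most $\nu$, and conversely. By induction on time, a controller $K$ as above therefore exists for the linear model whenever $0<\bar w<\omega_l^{\rm fin}-\nu$.

The same observation applies to runs and to plausible trajectories in $\mathcal C$. It transfers Proposition 1 from the linear model at level $\omega\ge\nu$ to (1) at level $\omega-\nu$. Hence (3) implies
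$$
\omega_l\ge\omega-\nu,
$$
an inequality that is trivial when $\omega<\nu$.

For (11), take $q=\lceil l/2\rceil$, so that $q,m\ge l/2$. Since $t/(1-\exp(-t))\le1+t$ for $t>0$, the left side of (3) is at most
$$
\omega+\frac Dq+\frac Dm\le\omega+\frac{4D}l .
$$
If $\omega_l^{\rm fin}\le2\nu+4D/l$, there is nothing to prove. Otherwise, take $\omega=\bar w-4D/l$ and let $\bar w$ increase to $\omega_l^{\rm fin}-\nu$.

For (12), we may assume $\omega_\infty>2\nu$. Choose $\bar w\in(\omega_\infty/2,\ \omega_\infty-\nu)$ and put
$$
q=\left\lceil\frac{8D}{\omega_\infty}\ln l\right\rceil,\qquad m=l+1-q,\qquad \omega=\bar w-\frac Dm-\frac D{l^2}.
$$
For large $l$, uniformly in $\bar w$, we have $\omega\ge\omega_\infty/4$, and so $\exp(-q\omega/D)\le l^{-2}$. Also $\omega\le D/2$, because $\mathcal C$ contains a ball of radius $\bar w$. The first term of (3) is thus at most $\omega+D/l^2$, and (3) holds. Let $\bar w$ increase to $\omega_\infty-\nu$, and note that $D/m=D/l+O(l^{-2}\log l)$. ∎

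**Remark 2.** The difficulty of verifying feasibility in advance is pointed out in [7]. For linear plants, (11) shows that a finite-horizon problem determines $\omega_\infty$ to within $4D/l$. For rational matrices and polytopes, with the Euclidean or maximum norm, finite-horizon safety at a rational level is a first-order sentence over the reals. Its prefix is $\forall y_0\exists u_0\cdots\forall y_l\exists u_l\,\forall w_0\cdots\forall w_l$. Such sentences are decidable [15], so $\omega_\infty$ can be computed to any accuracy by bisection. We make no efficiency claim. Nor do we claim that (6) is a minimally invasive correction of a nominal input.

## IV. Lower Bounds

In this section, the norm is either the Euclidean or the maximum norm. Fix $s\ge1$, $M\ge8$, and $\nu\in[0,1/2]$. Let $\varphi:\mathbb R\to[-1,1]$ be a smooth function that equals $1$ within distance $1$ of the set $\{0,-M^3\}$, and equals $-1$ at distance $2$ or more from it. Consider the state $x=(a,b,g,r)$ and the dynamics
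$$
\begin{aligned}
a_{k+1}&=Ma_k+u_k^1+w_k^1,\\
b_{k+1}&=b_k+M^2a_k+u_k^2+w_k^2,\\
g_{k+1}&=g_k/M+u_k^3+w_k^3,\\
r_{k+1}&=r_k+\nu\varphi(r_k)-M^2u_k^3+u_k^4+w_k^4 .
\end{aligned} \tag{13}
$$
The constraints are
$$
\begin{aligned}
\mathcal U&=\{|u^1|,|u^2|\le3M^3,\ \ 0\le u^3\le M,\ \ -2\le u^4\le1-\nu\},\\
\mathcal C&=\{|a|\le g+4,\ \ |b|\le2M^2,\ \ -2\le g\le2M,\ \ -M^3-1\le r\le1\}.
\end{aligned}
$$
Sensors $1,\dots,2s$ measure $a$. Each of $b$, $g$, and $r$ is measured by $2s+1$ further sensors. Assumption 1 holds, and summing the ranges of the four coordinates gives
$$
D\le M^3+4M^2+6M+12\le M^3+5M^2. \tag{14}
$$
For $\nu=0$, the state matrix is triangular with positive diagonal. In that case, (13) is the exact sample-and-hold model of a continuous-time linear plant.

The coordinate $b$ reveals $a$ one step late. When $a$ is uncertain, the input $u^3$ briefly widens the constraint on $a$, at the expense of the reserve $r$. The reserve can pay for one use of $u^3$ at full strength. A controller that remembers the attacked sensors never needs a second.

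**Proposition 2.** *At levels up to $1$, the plant (13) is $2s$-sparse $\delta$-bounded observable of every order $l\ge1$, with $\delta=M^{-2}$. Moreover, $\omega_\infty\ge1$.*

*Proof.* Any $p-2s$ sensors include one for each of $b$, $g$, and $r$. The estimate
$$
\tilde a_k=(b_{k+1}-b_k-u_k^2)/M^2
$$
is within $M^{-2}$ of $a_k$. This proves observability.

We now construct a safe controller at level $1$. It obtains $b_k,g_k,r_k$ exactly by majority vote. At least $s$ of the first $2s$ sensors report $a_k$. So either their reports determine $a_k$, or there is a tie between two values with $s$ reports each. Set $\hat a_0=0$, and for $k\ge1$ use the first applicable rule below.

1. If there is no tie, or the attacked sensors have been identified, set $\hat a_k=a_k$.
2. If the tied values differ by at most $2/M$, let $\hat a_k$ be their midpoint.
3. Otherwise, declare an *alarm* and set $\hat a_k=M\tilde a_{k-1}+u^1_{k-1}$.

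The error $|\hat a_k-a_k|$ is at most $1+1/M$ at an alarm, and at most $1/M$ otherwise. One step after an alarm, $\tilde a_k$ shows which tied value was false. This identifies $s$ attacked sensors, and hence all of them. Under a fixed attack, there is therefore at most one alarm.

Let $\bar r_k=0$ up to and including the alarm time, and $\bar r_k=-M^3$ afterwards. If there is no alarm, let $\bar r_k=0$ throughout. Apply
$$
u_k^1=-M\hat a_k,\qquad u_k^2=-b_k-M^2\hat a_k,\qquad u_k^4=\bar r_k-r_k-\nu,
$$
with $u_k^3=M$ at the alarm and $u_k^3=0$ otherwise.

Assume inductively that $x_k\in\mathcal C$ and $|r_k-\bar r_k|\le1$. Then $|\hat a_k|\le2M+6$, so $u_k\in\mathcal U$. Since $\varphi(r_k)=1$, we get $r_{k+1}=\bar r_{k+1}+w_k^4$. In addition,
$$
|a_{k+1}|\le u_k^3+2,\qquad u_k^3-2\le g_{k+1}\le M+3,\qquad |b_{k+1}|\le M^2+M+1 .
$$
Thus $x_{k+1}\in\mathcal C$ and $|r_{k+1}-\bar r_{k+1}|\le1$. ∎

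Without attacks, this controller needs only the current measurement. We next describe a fixed attack that exploits the window. Call the positive multiples of $l+1$ *strike times*, and write
$$
x_k'=x_k-(2\omega,0,0,0).
$$
A *strike run* is a level-$\omega$ run in which, for every strike time $k$, we have $w_{k-1}=(\omega,0,0,0)$ and sensors $1,\dots,s$ report at time $k$ the values corresponding to $x_k'$. All other reports are truthful.

**Lemma 2.** *Suppose that a controller is $l$-certified at level $\omega$, or safe under all $l$-mobile attacks at level $\omega$. At every strike time $k$ of a strike run,*
$$
u_k^3\ge M\omega-6. \tag{15}
$$

*Proof.* The data up to time $k$ have a second explanation. In it, the disturbance $w_{k-1}$ is reversed, the current state is $x_k'$, and sensors $s+1,\dots,2s$ lie at time $k$. Everything earlier is unchanged.

The previous strike is outside the window, so the trajectory $(x_{k-l},\dots,x_{k-1},x_k')$ is plausible. If the controller is certified, the true trajectory lies in $\mathcal S$, and (2) at time $k-1$ gives $x_k'\in\mathcal S$. Applying (2) at time $k$ to both trajectories yields
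$$
F(x_k,u_k)\in\mathcal C,\qquad F(x_k',u_k)\in\mathcal C. \tag{16}
$$
Suppose instead that the controller is safe under mobile attacks. Both explanations are $l$-mobile runs, because no $l+1$ consecutive times contain two strikes. Continuing them with $w_k=0$ again gives (16).

The $a$-coordinates of the two points in (16) differ by $2M\omega$. Their common $g$-coordinate is $g_k/M+u_k^3\le2+u_k^3$. The constraint $|a|\le g+4$ now gives (15). ∎

**Theorem 2.** *The plant (13) has $\omega_\infty\ge1$, whereas for every $l\ge1$,*
$$
\omega_l\le\max\left\{\frac7M,\ \frac{(1-2\nu)\,l+7M^2}{l+M^3}\right\}. \tag{17}
$$

*Proof.* The first claim is part of Proposition 2. For the second, take a controller as in Lemma 2 with $\omega>7/M$. Consider the strike run in which every disturbance not already specified equals $(0,0,0,-\omega)$. This run is safe, and it satisfies
$$
r_{k+1}\le r_k+1-M^2u_k^3. \tag{18}
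$$
Let $V(r)$ be the point of $[-M^3+3,-2]$ nearest to $r$. The function $V$ is nondecreasing and $1$-Lipschitz, and $-3\le V(r)-r\le4$ on $\mathcal C$. Put $\beta=(1-2\nu-\omega)_+$. We bound the increments of $V(r_k)$ over one period of $l+1$ steps.

- In the step leading to a strike time, the increment is at most $1$, by (18).
- In the step leaving a strike time, it is at most $8-M^2(M\omega-6)$, by (15) and (18).
- In each of the other $l-1$ steps, it is at most $\beta$. If $r_k\le-M^3+2$, then $V$ stays at its minimum by (18). If $r_k\ge-2$, then $V$ is already at its maximum. Otherwise $\varphi(r_k)=-1$, and $r_{k+1}\le r_k+1-2\nu-\omega$.

Since $V$ is bounded below, the sum of these bounds cannot be negative. Hence
$$
l\beta\ \ge\ M^3\omega-6M^2-9\ \ge\ M^3\omega-7M^2\ >\ 0 .
$$
It follows that $\beta=1-2\nu-\omega$. Solving for $\omega$ gives (17). ∎

**Corollary 1.** *For every $s\ge1$, the plants (13) have the following properties.*

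1. *If $\nu=0$, then*
$$
\liminf_{l\to\infty}\ \frac lD\,(\omega_\infty-\omega_l)\ge\frac{M-7}{M+5}.
$$
*Thus the coefficient of $D/l$ in (12) cannot be replaced by any constant below $1$.*

2. *If $0<\nu<1/2$ and $M\ge7/(1-2\nu)$, then $\omega_\infty-\omega_l\ge2\nu$ for all $l$, and the loss converges to $2\nu$. Thus the factor $2$ cannot be lowered.*

3. *If $\nu=1/2$, then $\omega_l\le(7/M)\,\omega_\infty$ for all $l$.*

*Proof.* The second entry in (17) is a weighted average of $1-2\nu$ and $7/M$. For $\nu=0$, this gives $1-\omega_l\ge(M^3-7M^2)/(l+M^3)$, and Statement 1 follows from (14). In Statement 2, it gives $\omega_l\le1-2\nu$, and the limit follows from (11). In Statement 3, it gives $\omega_l\le7/M$. ∎

Finally, we show that Theorem 1 needs both the convexity of the safe set and the linearity of the sensors.

**Theorem 3.** *Take the linear dynamics (13) with $\nu=0$, and make one of the following changes.*

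1. *Remove from $\mathcal C$ all states with $-M^3+1<r<-1$.*
2. *Let sensors $1,\dots,2s$ measure the smooth function $a\,(1+\varphi(r))/2$.*

*In either case, the conclusions of Proposition 2 still hold, but $\omega_l\le7/M$ for every $l\ge1$.*

*Proof.* The observability argument does not use the first $2s$ sensors. The controller of Proposition 2 keeps $r$ within distance $1$ of $\{0,-M^3\}$, where neither change has any effect. So that proposition remains valid. The proof of Lemma 2 is also unchanged.

Suppose that a controller as in Lemma 2 exists with $\omega>7/M$. Consider the strike run with $w_k=(\omega,0,0,0)$ for all $k$. This run is safe and satisfies (18). Hence $r$ rises by at most $1$ per step, and falls by more than $M^2-1>4$ whenever (15) holds.

Let $J=[-M^3+2,-2]$. In the first case, $r$ never visits $J$. In the second case, $r_k\in J$ implies $k\ge1$ and $c(x_k')=c(x_k)$. Reversing $w_{k-1}$ then gives the same data with the same attack, so the proof of Lemma 2 yields (15) at time $k$. In both cases, $r$ falls by more than $4$ at every strike and at every visit to $J$.

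After the first strike, $r<-3$. It then decreases for as long as it lies in $J$, so it eventually falls below $-M^3+2$. From that time on, it never exceeds $-M^3+3$. The next strike takes it below $-M^3-1$, which contradicts safety. ∎

## V. Numerical Example

We evaluate the bounds for the plant (13) with $M=100$ and any $s\ge1$. The controller of Proposition 2 tolerates level $1$. It stores only the data from the previous step and the outcome of its single alarm.

Let $\nu=0$, so that the plant is linear. With $l=25$, the window length used in the simulation of [7], inequality (17) gives $\omega_l<0.071$. Reaching level $0.9$ requires $l\ge8.3\times10^6$, although the plant has four states and observability order one. Conversely, $D\le1.05\times10^6$, and (3) holds with
$$
\bar w=1,\qquad\omega=0.9,\qquad q=6\times10^6,\qquad m=1.12\times10^7 .
$$
A window with $l<1.72\times10^7$ therefore reaches that level.

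For $\nu=1/2$, or with either change in Theorem 3, no window length reaches a level above $0.07$.

## VI. Conclusion

We have quantified the disturbance tolerance that is lost when safety is certified from a sliding window. For linear sensors, compact convex constraints, and dynamics within $\nu$ of a linear map, the loss is at most $2\nu+(1+o(1))D/l$, and each constant is optimal. A long enough window thus recovers the full tolerance of a linear plant to any accuracy, but the required length is not bounded by the dimension or the observability order. For nonlinear plants, no window length, estimator, or barrier function can close the gap in general. A filter that closes it must retain evidence about the attacked sensors after that evidence has left the window.
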